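# Out-of-Sample Generalization at Rate 1/(NT) for Mixing Autoregressive Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study next-token prediction from $N$ sequences of length $T$, generated by a mixing process of unbounded order, with a stable hypothesis class of metric entropy $\mathcal C$. The known out-of-sample bounds in this setting decay as $1/\sqrt T$. We prove the rate $\rho\,\mathcal C/(NT)$, where $\rho$ is the mixing time multiplied by a stability constant. It is attained by the fastest-mixing approximate minimizer of the training loss, and it is optimal among estimators with values in the class. Some such selection is necessary: we determine the worst-case rate of plain empirical risk minimization up to logarithms, and it decays as $1/\sqrt T$ even for i.i.d. tokens. For in-context learning, we obtain a $1/T$ rate on the training tasks, with mixing required only of each task. The main tool is a horizon-free comparison of the Kullback–Leibler and Rényi divergences between mixing processes.

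## 1 Introduction

Language models learn to predict, and to solve tasks in context, from long and dependent sequences. A basic statistical question is whether each token of such a sequence counts as a sample. For the error along the training trajectories, it does. The error on fresh trajectories is harder to control, because these contain contexts that the learner has never seen.

Classical bounds for dependent data rely on mixing [Yu, 1994, Mohri and Rostamizadeh, 2010], and Li et al. [2023] use stability to handle growing contexts. Yüksel and Flammarion [2025b] combine the two for processes of unbounded order. Their main result, Theorem 3.9, together with their in-sample bound, gives an excess out-of-sample error of

$$\tilde{\mathcal O}\left(\min\left\{\rho_{\rm YF}\sqrt{\frac{\mathcal C}{NT}},\ \frac{\rho_{\rm YF}\,\mathcal C^{3/2}}{N\sqrt T}+B\epsilon_{\rm app}\right\}\right).\tag{1}$$

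Here $\rho_{\rm YF}$ measures mixing and stability, $B$ bounds the logits, and $\epsilon_{\rm app}$ is a uniform approximation error in total variation. Both branches decay as $1/\sqrt T$, even for a well-specified class. The authors point to the variance within a sequence as the obstacle.

We show that this obstacle is real for empirical risk minimization (ERM), and that it disappears when near-ties in the training loss are broken by mixing time. For a well-specified stable class, our results are as follows. The table omits regularity constants and logarithms.

| Ground truth | Estimator | Worst-case error |
|---|---|---|
| mixing | fastest-mixing near-minimizer | $\mathcal C/(NT)$ |
| mixing, even i.i.d. | ERM | $\min\{\mathcal C/N,\sqrt{\mathcal C/N}\}/\sqrt T$ |
| rephrasable (Section C) | best estimator with values in the class | $\min\{\mathcal C/N,\sqrt{\mathcal C/N}\}/\sqrt T$ |

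Each row consists of an upper and a lower bound. The upper bounds hold for every $N\ge1$ and extend to misspecified classes.

## 2 Problem Setting

**Function class.** Let $\mathcal D$ be a dictionary of $d\ge2$ tokens and $\mathcal Z$ a known finite set of prompts. A sequence is $x=(x_0,\dots,x_T)$, with prompt $x_0\in\mathcal Z$ and tokens $x_1,\dots,x_T$. The histories at time $k$ form the set $\mathcal H_k:=\mathcal Z\times\mathcal D^k$. Intervals of positions are intervals of integers.

A *kernel* $p$ assigns a next-token distribution $p(\cdot\mid h)$ to every history. The matching capital letter denotes the induced probabilities:
$$P(x_{0:k}):=\prod_{t=1}^kp(x_t\mid x_{0:t-1}).$$
For $h\in\mathcal H_k$ and $I\subset(k,T]$, we write $P_h^I$ for the law of the tokens at positions $I$ when generation starts from $h$. The class consists of the kernels $p_\theta(\cdot\mid h)=\operatorname{softmax}(f_\theta(h))$, $\theta\in\Theta$.

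**Empirical risk minimization.** We observe independent sequences $x^{(1)},\dots,x^{(N)}$, with prompts drawn from $\pi^\star$ and tokens from a kernel $p^\star$. Set
$$\mathcal L_{\rm train}(\theta):=\frac1{NT}\sum_{n=1}^N\log\frac{P^\star(x^{(n)})}{P_\theta(x^{(n)})}.$$
This is the cross-entropy loss up to a term that does not depend on $\theta$. We call $\theta$ a *$\gamma$-minimizer* if $\mathcal L_{\rm train}(\theta)\le\inf_\Theta\mathcal L_{\rm train}+\gamma$. An estimator is *proper* if it takes values in $\Theta$.

**Generalization errors.** For two kernels with a common prompt law, define
$$\mathrm{KL}(P\|Q):=\mathbb E_P\log\frac{P(x)}{Q(x)},\qquad D(P,Q):=-2\log\mathbb E_P\sqrt{\frac{Q(x)}{P(x)}}.$$
The second quantity is the Rényi divergence of order $1/2$. The in-sample and out-of-sample errors are
$$\mathcal L_{\rm in}(\theta):=\frac1{NT}\sum_{n,t}\mathrm{KL}\big(p^\star(\cdot\mid x^{(n)}_{0:t-1})\,\|\,p_\theta(\cdot\mid x^{(n)}_{0:t-1})\big),\qquad\mathcal L_{\rm out}(\theta):=\frac1T\mathrm{KL}(P^\star\|P_\theta).$$
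Throughout, $c,c_0,c_1,c_2$ are positive absolute constants, and $c$ may change from line to line.

## 3 Learning Autoregressive Processes

We use the boundedness and stability conditions of Yüksel and Flammarion [2025b]. Our $\Theta$ is their stable class $\Theta_K$.

**Assumption 3.1** (Bounded and stable logits). *For all $\theta$ and $h$, $\|f_\theta(h)\|_\infty\le B$. If $x$ and $y$ share their prompt and differ in one token, then*
$$\sum_{k=0}^{T-1}\|f_\theta(x_{0:k})-f_\theta(y_{0:k})\|_2\le K.$$

Let $\mathcal C$ be the logarithm of the covering number of $\{f_\theta\}$ at radius $1/(NT)$ in the norm $\sup_h\|f(h)\|_2$. For $\delta\in(0,1)$, put
$$b:=2B+\log d,\qquad u:=\mathcal C+\log(4/\delta).$$

**Definition 3.2** (Mixing on a window). *Let $\tau\ge1$ be an integer and $L\in\{1,2,\dots,\infty\}$. A kernel $p$ is $(\tau,L,\eta)$-mixing if, for all $k$ and all $h,h'\in\mathcal H_k$,*
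$$\|P_h^I-P_{h'}^I\|_{\rm TV}\le\eta,\qquad I=(k+\tau,\min\{k+L,T\}].$$

**Assumption 3.3** (Mixing). *The kernel $p^\star$ is $(\tau,\infty,1/8)$-mixing. We set $\rho:=(b+K)\tau$.*

This is $\phi$-mixing at a single lag, with no rate of decay. For a kernel with full support, and $\mathcal Z=\operatorname{supp}\pi^\star$, it holds with $\tau=\phi(1/16)$ in the notation of Yüksel and Flammarion [2025b]. Their constant is
$$\rho_{\rm YF}=\min_\epsilon\{\tilde BT\epsilon+(\tilde B+K)\phi(\epsilon)\},\qquad\tilde B=B+\log d.$$
Hence $\rho\le2\rho_{\rm YF}$ whenever $\rho_{\rm YF}<\tilde BT/16$, which covers the range in which (1) gains from long sequences.

To measure misspecification, let $\Delta$ be such that some $\theta_0\in\Theta$ satisfies
$$\sup_h\mathrm{KL}\big(p^\star(\cdot\mid h)\,\|\,p_{\theta_0}(\cdot\mid h)\big)\le\Delta.\tag{2}$$
One may always take $\Delta=(b+1)\epsilon_{\rm app}$, by Lemma E.4.

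**Definition 3.4** (Fastest-mixing near-minimizer). *For $\gamma>0$, let $\tau_\gamma(\theta)$ be the least $\tau'$ such that $p_\theta$ is $(\tau',\lceil1/(128\gamma)\rceil,1/4)$-mixing. Let $\hat\theta_\gamma$ minimize $\tau_\gamma$ over the $\gamma$-minimizers.*

The number $\tau_\gamma(\theta)$ depends on the model alone. The rule does not need to know $\tau$ or $K$.

### 3.1 Out-of-sample generalization

Likelihood methods naturally control $D$, whereas the out-of-sample error is a KL divergence. With bounded logits alone, their ratio can be of order $T$. Mixing and stability remove the horizon.

**Theorem 3.5** (Divergence comparison). *Let Assumptions 3.1 and 3.3 hold. If $p_\theta$ is $(\tau,L,1/4)$-mixing, then*
$$\mathrm{KL}(P^\star\|P_\theta)\le c\rho\left(D(P^\star,P_\theta)+\frac TL\right).$$

Our main result follows from this comparison.

**Theorem 3.6** (Out-of-sample generalization). *Let Assumptions 3.1 and 3.3 hold, and let*
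$$\gamma\ge2\Delta+\frac{6u+b\log(4/\delta)}{NT}.$$
*If $\Delta=0$, then $\gamma\ge6u/(NT)$ suffices. With probability at least $1-\delta$,*
$$\mathcal L_{\rm out}(\hat\theta_\gamma)\le c\min\left\{\rho\gamma,\ \Big(1+\frac{\rho u}N\Big)\gamma+\frac{\rho\log(e+\rho)\,u}{NT}\right\}.\tag{3}$$
*In particular, if $p^\star$ is in the class and $\gamma=6u/(NT)$, then*
$$\mathcal L_{\rm out}(\hat\theta_\gamma)\le c\,\rho\,\frac{\mathcal C+\log(4/\delta)}{NT}.\tag{4}$$
*The same bounds hold for every $\gamma$-minimizer $\theta$ with $\tau_\gamma(\theta)\le\tau$.*

The rate (4) is smaller than the second branch of (1) by a factor $\sqrt{\mathcal CT}$. It needs no burn-in and applies to a single trajectory. If every model in the class is $(\tau,\infty,1/4)$-mixing, it holds for plain ERM.

Under misspecification, once $N\ge\rho u$, the smallest admissible $\gamma$ gives an error of $c\Delta$ plus a term of order $1/(NT)$. For comparison, the second branch of (1) improves on the first only when $N>\mathcal C^2$.

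The comparison also relates the two generalization errors directly.

**Corollary 3.7** (In-sample to out-of-sample). *Let Assumptions 3.1 and 3.3 hold. With probability at least $1-\delta$, every $\theta$ such that $p_\theta$ is $(\tau,\infty,1/4)$-mixing satisfies*
$$\mathcal L_{\rm out}(\theta)\le c\rho\Big(\mathcal L_{\rm in}(\theta)+\frac{bu}{NT}\Big).$$

### 3.2 Arbitrary empirical minimizers

We next sharpen (1) without changing the estimator. Here a random prompt has to be treated like a token: we require that the stability bound also hold for sequences that differ only in their prompt. This requirement is void when there is one prompt.

**Theorem 3.8** (Rate of ERM). *Let Assumption 3.1 hold, including for changes of prompt. Let $p^\star$ be $(\tau',\infty,\eta)$-mixing, and set*
$$\bar\rho:=bT\eta+(b+K)\tau',\qquad\beta:=\frac{\bar\rho\,u\sqrt{\log(eN)}}{N\sqrt T},\qquad\mathcal L^\star:=\inf_\Theta\mathcal L_{\rm out}.$$
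*With probability at least $1-\delta$, for every $\gamma\ge0$ and every $\gamma$-minimizer $\theta$,*
$$\mathcal L_{\rm out}(\theta)-\mathcal L^\star\le2\gamma+c\min\left\{\bar\rho\sqrt{\frac u{NT}},\ \sqrt{\beta\mathcal L^\star}+\beta\right\}.$$

The constant $\bar\rho$ corresponds to $\rho_{\rm YF}$. Relative to (1), $\mathcal C^{3/2}$ becomes $\mathcal C$, and the uniform approximation error becomes the best risk in the class. The theorem applies to $\hat\theta_\gamma$ as well.

### 3.3 Lower bounds

For integers $C,N,T\ge1$, write
$$\omega(C,N,T):=\frac{\min\{C/N,\sqrt{C/N}\}}{\sqrt T\,\log^{3/2}(2N)}.$$

**Theorem 3.9** (Optimality). *Both statements hold with a single prompt.*

*(i) Let $\tau\ge2$, $C\tau\le T$ and $B\ge\log(8N\tau)$. There is a class of $2^C$ models, all $(\tau,\infty,0)$-mixing, that satisfies Assumption 3.1 with $K=\sqrt2B$ and has the following property. For every proper estimator $\hat\theta$, there is a ground truth in the class under which*
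$$\mathcal L_{\rm out}(\hat\theta)\ge c\rho\,\frac C{NT}$$
*with probability at least $1/15$.*

*(ii) Let $T\ge c_0\max\{1,C/N\}\log^3(2N)$, and let $p^\star$ generate i.i.d. fair bits. There is a class of at most $3^C$ models that contains $p^\star$, satisfies Assumption 3.1 with $B=1$ and $K=3$, and has the following property. With probability at least $1/15$, every exact minimizer $\theta$ of the training loss satisfies*
$$\mathcal L_{\rm out}(\theta)\ge c\,\omega(C,N,T).$$

Part (i) matches (4), including the factor $\rho$. Part (ii) matches Theorem 3.8 in $(\mathcal C,N,T)$ up to logarithms. On the class in part (ii), ERM has error $\tilde\Theta(1/\sqrt T)$ as $T$ grows, while $\hat\theta_\gamma$ has error $\mathcal O(1/T)$.

## 4 Learning In-context Tasks

Now sequence $n$ comes from its own task, with prompt law $\pi_n$ and kernel $p_n$. We condition on the tasks and measure the error on fresh sequences from them:
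$$\hat{\mathcal L}_{\rm out}(\theta):=\frac1{NT}\sum_{n=1}^N\mathrm{KL}(P_n\|P_\theta).$$
Theorem 3.8 remains true for $\hat{\mathcal L}_{\rm out}$ when every task satisfies its mixing hypothesis. This sharpens Theorem 4.1 of Yüksel and Flammarion [2025b], whose rate has the form (1).

A mixture of tasks need not mix, so the $1/T$ rate calls for a different selection rule. Let $\tau^{\rm dec}_\gamma(\theta)$ be the least $\tau'$ for which there are probability weights $\mu_1,\dots,\mu_N$ and $(\tau',\infty,1/4)$-mixing kernels $q_1,\dots,q_N$ with
$$\sup_x\Big|\log P_\theta(x)-\log\sum_j\mu_jQ_j(x)\Big|\le T\gamma.\tag{5}$$
The components need not be stable or belong to the class.

**Theorem 4.1** (Task-wise generalization). *Let Assumption 3.1 hold, let every $p_n$ be $(\tau,\infty,1/4)$-mixing, and put $\rho=(b+K)\tau$. Suppose that some $\theta_0\in\Theta$ satisfies*
$$\sup_x\Big|\log P_{\theta_0}(x)-\log\frac1N\sum_nP_n(x)\Big|\le T\Delta_\infty.$$
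*Take*
$$\gamma\ge\Delta_\infty+\frac{\log(eN)}T+\frac{4u}{NT},$$
*and let $\hat\theta$ minimize $\tau^{\rm dec}_\gamma$ over the $\gamma$-minimizers. Then $\hat{\mathcal L}_{\rm out}(\hat\theta)\le c\rho\gamma$ with probability at least $1-\delta$.*

If the tasks share a prompt law and the class contains their Bayes mixture, then $\Delta_\infty=0$. The rate is then $\rho\,(u/N+\log(eN))/T$.

The term $\log N$ reflects the cost of identifying the task in context. With a shared prompt law, $T\hat{\mathcal L}_{\rm out}(\theta)$ is the KL divergence from the training mixture to $P_\theta$ plus the mutual information between task and sequence. This information approaches $\log N$ when the tasks are distinguishable.

# A Organization of the appendix

- Section B covers earlier work and the origin of the tools.
- Section C treats rephrasable processes.
- Section D discusses the mechanism and the limitations.
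- Section E collects elementary inequalities.
- Section F derives the upper bounds from two statements about one sequence.
- Section G proves these statements. Lemma G.1 is the main new step.
- Section H proves the lower bounds.

# B Related Work

The setting, the stability condition and the use of rephrasability come from Yüksel and Flammarion [2025b], who build on their work on Markov chains [2025a] and on Li et al. [2023]. Kavian et al. [2026] obtain information-theoretic bounds of order $1/\sqrt{NT}$ for finite-memory Markov data. Rates in the total number of observations are known for the square loss under hypercontractivity [Ziemann and Tu, 2022], and for parameter recovery in regular models from many trajectories [Shekhtman et al., 2025]. We assume neither structure.

Without mixing, maximum likelihood controls the Hellinger distance between sequence laws independently of $T$ [Foster et al., 2024]. This does not carry over to KL. Chen et al. [2025] give a class on which every proper estimator has per-token error $\Omega(1/N)$, and Xu et al. [2026] prove KL oracle inequalities with per-token remainders of that order. The progressive mixtures of Yang and Barron [1999] do reach $\mathcal C/(NT)$ in expectation for well-specified classes, with no mixing, but they leave the class. Our results concern a single fitted model, as (1) does.

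Several ingredients are classical. Lemma E.1 is the exponential inequality behind the likelihood bounds of Wong and Shen [1995] and Zhang [2006]. Recovering KL from a truncated log-likelihood ratio follows Wong and Shen and the witness condition of Grünwald and Mehta [2020]. Proposition F.2 uses the coupling method for martingale differences [Chazottes et al., 2007], as do Yüksel and Flammarion [2025b]. The lower bounds are hypercube arguments based on missing mass, a mechanism also emphasized by Chen et al.

Lemma G.1 borrows the stop-and-restart pattern of the John–Nirenberg inequality. Paying a factor $d^\tau$ to fill a gap appears in lower decoupling estimates for $\psi$-mixing measures; see Barnfield et al. [2023]. Links between divergence and Hamming edits go back to Marton and Shields [1994] and Marton [1996]. We are not aware of an earlier version of Lemma G.1 or Theorem 3.5 under $\phi$-mixing.

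# C Extension to Rephrasability

A kernel is *$r$-rephrasable* if, for any two histories that differ only in their last token, the continuations can be coupled at expected Hamming distance at most $r$. For such kernels we condition on the training prompts. The in-prompt error $\mathcal L_{\rm ppt}$ is then $\hat{\mathcal L}_{\rm out}$ with $p_n=p^\star$ and with $\pi_n$ the point mass at the $n$-th prompt.

**Theorem C.1** (Rephrasable processes).

*(i) If Assumption 3.1 holds and $p^\star$ is $r$-rephrasable, then the conclusion of Theorem 3.8 holds for $\mathcal L_{\rm ppt}$ with $\bar\rho=(b+K)(r+1)$.*

*(ii) Let $T\ge c_0\max\{1,C/N\}\log^3(2N)$. There is a class of at most $2^C$ models, all $1$-rephrasable, with one prompt, $B=1$ and $K=3$, that has the following property. For every proper estimator $\hat\theta$, there is a ground truth in the class under which $\mathcal L_{\rm out}(\hat\theta)\ge c\,\omega(C,N,T)$ with probability at least $1/15$.*

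Mixing and rephrasability lead to the same rates in Yüksel and Flammarion [2025b]. Theorems 3.6 and C.1 separate them: the optimal proper rate is $1/T$ under the first condition and $1/\sqrt T$ under the second.

# D Discussion

**The origin of $\sqrt T$.** A sum of $T$ tokens fluctuates on the scale $\sqrt T$. A stable model can therefore react to an unseen fluctuation with $\sqrt T$ poor predictions. A mixing model cannot sustain such a reaction.

The proof reflects this difference. Two i.i.d. bit sequences with biases $1/2$ and $1/2+1/\sqrt T$ have $D=\mathcal O(1)$, yet every coupling changes $\sqrt T$ tokens on average. Lemma G.1 asks only that the edited sequence be about as likely under the second law as the original was under the first. This takes $\mathcal O(\tau D)$ edits.

**Limitations.** The selection rules are statistical, and we give no efficient algorithm for them. They use the prompt set $\mathcal Z$ and a tolerance that dominates the approximation error. That error is uniform over histories, as in (1), and Theorem 4.1 measures it in a stronger norm. When $N<\rho u$, it is multiplied by up to $\rho$ in (3), and we do not know whether this is necessary. Finally, Theorem 4.1 concerns the training tasks and makes no claim about unseen ones.

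# E Preliminaries

## E.1 Exponential inequalities

For a random variable $\ell$ with $\mathbb Ee^{-\ell}\le1$ and for $s\ge1$, set
$$R_s(\ell):=-s\log\mathbb Ee^{-\ell/s}.$$
Then $R_1(\ell)\ge0$. The variable $\ell=\log(P/Q)$ under $P$ is of this kind, and $R_2(\ell)=D(P,Q)$.

**Lemma E.1.** *For independent such variables $\ell_1,\dots,\ell_N$, with probability at least $1-e^{-u}$,*
$$\frac1N\sum_nR_s(\ell_n)\le\frac1N\sum_n\ell_n+\frac{su}N.$$

*Proof.* The variable $\exp\big(s^{-1}\sum_n(R_s(\ell_n)-\ell_n)\big)$ has mean one. Apply Markov's inequality. □

**Lemma E.2** (Truncation). *For $s\ge2$, $\ \mathbb E\ell\le4R_s(\ell)+\mathbb E(\ell-s)_+$.*

*Proof.* We claim that, for all real $v$,
$$s(1-e^{-v/s})\ge\tfrac14\min\{v,s\}+\tfrac34(1-e^{-v}).$$
Equality holds at $v=0$. Put $w=e^{-v}$. For $v<s$, the derivative of the difference is $g(w)=w^{1/s}-\frac14-\frac34w$. This function is concave, $g(1)=0$, and $g(e^{-s})\ge e^{-1}-\frac14-\frac34e^{-2}>0$. So the derivative is nonpositive for $v<0$ and nonnegative for $0<v<s$. For $v>s$ it equals $w^{1/s}-\frac34w>0$. This proves the claim.

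Take expectations, and use $\mathbb Ee^{-\ell}\le1$ and $1-a\le-\log a$. We obtain $\mathbb E\min\{\ell,s\}\le4R_s(\ell)$. □

We will also use
$$v+e^{-v}-1\ge\frac{v^2}{2+v_+}.\tag{6}$$
For $v\le0$, this follows from Taylor's formula. For $v\ge0$, it is equivalent to $v-2+(2+v)e^{-v}\ge0$. The left side vanishes at $0$ and has derivative $1-(1+v)e^{-v}\ge0$.

**Lemma E.3.** *For fixed $\theta$ and $v>0$, with probability at least $1-e^{-v}$,*
$$\mathcal L_{\rm train}(\theta)\le2\mathcal L_{\rm in}(\theta)+\frac{(b+2)v}{NT}.$$

*Proof.* Reveal the $NT$ tokens in order. Let $\xi_i$ be the log-likelihood ratio of the $i$-th token and $k_i$ its conditional mean. Bounded logits give $p_\theta\ge e^{-b}$, so $\xi_i\le b$. Conditionally on the past, $\mathbb Ee^{-\xi_i}\le1$, and (6) gives $\mathbb E\xi_i^2\le(b+2)k_i$.

Let $\lambda=1/(b+2)$. Since $e^w\le1+w+w^2$ for $w\le1$, the conditional mean of $e^{\lambda\xi_i}$ is at most $e^{2\lambda k_i}$. Thus $\exp\big(\lambda\sum_i(\xi_i-2k_i)\big)$ has mean at most one. Apply Markov's inequality. □

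## E.2 Stability and discretization

**Lemma E.4.** *Let Assumption 3.1 hold and set $\kappa:=2B+\sqrt2K$.*

*(i) If $x$ and $y$ share their prompt, then $|\log P_\theta(x)-\log P_\theta(y)|\le\kappa\,d_H(x,y)$, where $d_H$ is the Hamming distance. If stability covers changes of prompt, this holds for all $x,y$, with the prompt counted as one coordinate.*

*(ii) For a distribution $\nu$ on $\mathcal D$ and $q=p_\theta(\cdot\mid h)$, we have $\mathrm{KL}(\nu\|q)\le(b+1)\|\nu-q\|_{\rm TV}$.*

*Proof.* Each coordinate of the log-softmax is $\sqrt2$-Lipschitz in the Euclidean norm. Changing a token changes its own log-probability by at most $2B$, and the later ones by at most $\sqrt2K$ in total. This gives (i).

For (ii), write $\mathrm{KL}(\nu\|q)=\sum_a[\nu_a\log(\nu_a/q_a)-\nu_a+q_a]$. A summand is at most $q_a-\nu_a$ if $\nu_a\le q_a$. Otherwise it is at most $(\nu_a-q_a)\log(\nu_a/q_a)\le b(\nu_a-q_a)$. □

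**Nets.** Given a deterministic set $\Theta'\subset\Theta$, choose one of its elements in each covering ball that it meets. This *net* has at most $e^{\mathcal C}$ points. Every $\theta\in\Theta'$ has a *representative* $\theta'$ in the net whose next-token log-probabilities are within $3/(NT)$ of its own. Hence each of our losses differs by at most $3/(NT)$ between $\theta$ and $\theta'$. If a statement fails with probability at most $e^{-u}$ at each point, it holds on the whole net with probability at least $1-\delta/4$.

# F Generalization with independent sequences

We allow sequence $n$ to have its own law $(\pi_n,p_n)$ and write
$$\ell_\theta^{(n)}:=\log\frac{P_n(x^{(n)})}{P_\theta(x^{(n)})}.$$
In this section, $T\mathcal L_{\rm train}(\theta)$ is the average of these variables and $T\mathcal L_{\rm out}(\theta)$ is the average of their means. This covers Sections 3, 4 and C at once. The following two propositions are proved in Section G.

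**Proposition F.1.** *Let Assumption 3.1 hold. Let $p,q$ be $(\tau,L,1/4)$-mixing kernels with a common prompt law. Put $D=D(P,Q)$ and $\rho=(b+K)\tau$, and let $\ell=\log(P/P_\theta)$ under $P$.*

*(i) If $P_\theta\ge e^{-\Lambda}Q$ on all sequences, then $\mathbb E\ell\le\Lambda+2+c\rho(D+T/L)$.*

*(ii) If $q=p_\theta$, then $\mathbb E\ell\le c\rho(D+T/L)$. Moreover, $\mathbb E(\ell-s)_+\le cD$ for all*
$$s\ge c_1\rho\big(D+T/L+\log(e+\rho)\big).$$

Part (ii) contains Theorem 3.5.

**Proposition F.2.** *Under the hypotheses of Theorem 3.8, or those of Theorem C.1(i) with a fixed prompt, let $\theta_0,\theta\in\Theta$ and $G=\log(P_{\theta_0}(x)/P_\theta(x))$. Then*
$$\mathbb Ee^{\lambda(G-\mathbb EG)}\le e^{\lambda^2\sigma^2/2}\quad\text{for all }\lambda\in\mathbb R,\qquad\sigma:=5\bar\rho\sqrt T.$$

## F.1 Proofs of Theorem 3.6 and Corollary 3.7

Put $L=\lceil1/(128\gamma)\rceil$, so that $T/L\le128T\gamma$. The set $\Theta'=\{\theta:\tau_\gamma(\theta)\le\tau\}$ is deterministic.

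**The comparator mixes on the window.** We show that $\theta_0$ from (2) lies in $\Theta'$. If $L=1$, the condition is empty. Otherwise $L\le1/(64\gamma)$, and so $L\Delta\le1/128$. By the chain rule and Pinsker's inequality, the laws of the next $L$ tokens under $p^\star$ and $p_{\theta_0}$ are within $1/16$ in total variation, from any history. The triangle inequality bounds the mixing coefficient of $p_{\theta_0}$ by $\frac18+\frac2{16}=\frac14$.

**Four events.** Fix $s=c_2\rho(T\gamma+\log(e+\rho))$, with $c_2\ge131c_1$ large enough that $s\ge2$. Each of the following holds with probability at least $1-\delta/4$.

1. $\mathcal L_{\rm train}(\theta)\ge-4u/(NT)$ for all $\theta\in\Theta$.
2. $\mathcal L_{\rm train}(\theta_0)\le\gamma-4u/(NT)$.
3. $D(P^\star,P_{\theta'})\le T\mathcal L_{\rm train}(\theta')+2u/N$ on the net of $\Theta'$.
4. $R_s(\ell^{(1)}_{\theta'})\le T\mathcal L_{\rm train}(\theta')+su/N$ on the net of $\Theta'$.

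The first is Lemma E.1 at scale one on the net of $\Theta$, together with $u\ge1$. The second is Lemma E.3 with $\mathcal L_{\rm in}(\theta_0)\le\Delta$. When $\Delta=0$, it holds surely because $\mathcal L_{\rm train}(\theta_0)=0$. The last two are Lemma E.1. We work on the intersection of these events.

**Conclusion.** By events 1 and 2, $\theta_0$ is a $\gamma$-minimizer. Hence $\hat\theta_\gamma\in\Theta'$.

Let $\theta\in\Theta'$ be any $\gamma$-minimizer and $\theta'$ its representative. Since $\gamma\ge6u/(NT)$,
$$\mathcal L_{\rm train}(\theta')\le\mathcal L_{\rm train}(\theta_0)+\gamma+\frac3{NT}\le\tfrac52\gamma.$$
Event 3 then gives $D(P^\star,P_{\theta'})\le3T\gamma$. The first claim of Proposition F.1(ii) yields $\mathcal L_{\rm out}(\theta')\le c\rho\gamma$.

Since $D(P^\star,P_{\theta'})+T/L\le131T\gamma$, the second claim applies to our $s$. With Lemma E.2 and event 4, it yields
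$$T\mathcal L_{\rm out}(\theta')\le4\Big(\tfrac52T\gamma+\frac{su}N\Big)+cT\gamma.$$
These are the two bounds in (3) for $\theta'$. Passing to $\theta$ costs at most $3/(NT)\le\gamma$. This proves Theorem 3.6.

For Corollary 3.7, take the net of the $(\tau,\infty,1/4)$-mixing models. By Lemmas E.1 and E.3, with probability at least $1-\delta$, all its points satisfy
$$D(P^\star,P_{\theta'})\le2T\mathcal L_{\rm in}(\theta')+\frac{(b+4)u}N.$$
Apply Theorem 3.5 with $L=\infty$ and pass from $\theta'$ to $\theta$, using $b\ge\log2$. □

## F.2 Proof of Theorem 4.1

Let $\Theta'=\{\theta:\tau_\gamma^{\rm dec}(\theta)\le\tau\}$. It is deterministic given the tasks, and it contains $\theta_0$. Since $P_{\theta_0}\ge e^{-T\Delta_\infty}P_n/N$ for every $n$, event 2 above holds surely. On event 1, therefore, $\theta_0$ is a $\gamma$-minimizer and $\hat\theta\in\Theta'$.

The representative $\theta'$ of $\hat\theta$ has $\mathcal L_{\rm train}(\theta')\le3\gamma$. By Lemma E.1 on the net of $\Theta'$, with total probability at least $1-\delta$,
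$$\frac1N\sum_nD(P_n,P_{\theta'})\le4T\gamma.\tag{7}$$
Here and below, divergences from $P_n$ use the prompt law $\pi_n$.

Take a decomposition (5) of $P_{\theta'}$ into $(\tau,\infty,1/4)$-mixing kernels. Subadditivity of the square root gives
$$e^{-D(P_n,P_{\theta'})/2}\le e^{T\gamma/2}\sum_{j=1}^N\sqrt{\mu_j}\,e^{-D(P_n,Q_j)/2}.$$
Hence, for each $n$, there is a $j$ with
$$\log\frac1{\mu_j}+D(P_n,Q_j)\le D(P_n,P_{\theta'})+T\gamma+2\log N.$$
Apply Proposition F.1(i) to $p_n$ and $q_j$, with $L=\infty$ and $\Lambda=T\gamma+\log(1/\mu_j)$. Since $T\gamma\ge\log(eN)$ and $\rho\ge\log2$,
$$\mathrm{KL}(P_n\|P_{\theta'})\le c\rho\big(D(P_n,P_{\theta'})+T\gamma\big).$$
Average over $n$, use (7), and pass to $\hat\theta$. □

## F.3 Proofs of Theorems 3.8 and C.1(i)

In this proof, fix $\theta_0$ with $\mathcal L_{\rm out}(\theta_0)\le\mathcal L^\star+1/(NT)$. Put $s=2\sigma\sqrt{\log(eN)}$, and note that $s\ge\sigma\ge1$.

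**One sequence.** Fix $\theta$, omit the index $n$, and write
$$G=\ell_\theta-\ell_{\theta_0},\qquad V=G-\mathbb EG,\qquad M=\mathbb E\ell_\theta+\mathbb E\ell_{\theta_0}.$$
Proposition F.2 and the Cauchy–Schwarz inequality give
$$\mathbb E\big[V^2e^{|V|/s}\mathbf 1_{|V|>s}\big]\le\big(\mathbb E[V^4e^{2|V|/\sigma}]\big)^{1/2}\,\mathbb P(|V|>s)^{1/2}\le\frac{c\sigma^2}N.\tag{8}$$

We claim that $\mathbb EV^2\le cs(M+s/N)$. If $|\mathbb EG|\ge\sigma$, then $M\ge\sigma$ and $\mathbb EV^2\le\sigma^2\le sM$.

Otherwise, let $\psi(v)=\min\{|v|,v^2\}$. On $\{|V|\le s\}$ we have $|G|\le2s$, so $G^2\le2s\psi(G)$. On the complement, $G^2\le4V^2$. Moreover $\psi(G)\le4\psi(\ell_\theta)+4\psi(\ell_{\theta_0})$, and (6) gives $\psi(v)\le3(v+e^{-v}-1)$. Hence $\mathbb E\psi(G)\le12M$. The claim now follows from $\mathbb EV^2\le\mathbb EG^2$ and (8).

Since $e^w\le1+w+w^2e^{|w|}/2$, the claim and (8) imply
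$$\log\mathbb Ee^{-\lambda V}\le c\lambda^2s\,(M+s/N)\qquad\text{for }0<\lambda\le1/s.\tag{9}$$

**All sequences.** Let $H=u/N$ and $\bar M_\theta=T(\mathcal L_{\rm out}(\theta)+\mathcal L_{\rm out}(\theta_0))$. Apply Chernoff's bound once with Proposition F.2, and once with (9) at $\lambda=\min\{1/s,\sqrt{H/(s\bar M_\theta)}\}$. With probability at least $1-\delta$, every point $\theta$ of the net of $\Theta$ satisfies
$$-\frac1N\sum_nV^{(n)}\le c\min\Big\{\sigma\sqrt H,\ \sqrt{sH\bar M_\theta}+sH\Big\}.$$

Let $\theta'$ represent a $\gamma$-minimizer, and put $\mathcal E=T(\mathcal L_{\rm out}(\theta')-\mathcal L_{\rm out}(\theta_0))_+$. Then
$$\mathcal E\le T\gamma+\frac3N+c\min\Big\{\sigma\sqrt H,\ \sqrt{sH(2T\mathcal L_{\rm out}(\theta_0)+\mathcal E)}+sH\Big\}.$$
Use $c\sqrt{sH\mathcal E}\le\mathcal E/2+c^2sH/2$, divide by $T$, and note that $sH/T=10\beta$. The remaining terms of order $1/(NT)$ are dominated by both branches of the minimum. □

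# G Generalization within a sequence

## G.1 Editing a sequence

**Lemma G.1** (Repair). *Let $p,q$ be $(\tau,L,1/4)$-mixing kernels with a common prompt law. Suppose $D=D(P,Q)<\infty$, and put $m=1+16D+T/L$. To a sequence $x$ drawn from $P$ one can associate a sequence $y$ with the same prompt and an integer $J\ge0$ such that*
$$d_H(x,y)\le(\tau+1)J,\qquad P(x)\le e^{2+2J}d^{(\tau+1)J}Q(y),\tag{10}$$
*and, for all integers $j\ge0$,*
$$\mathbb P(J>j)\le\min\{1,3D\}\cdot\min\{1,2^me^{-j/16}\}.\tag{11}$$

*Proof.* We cut time into at most $m$ blocks on which the two processes are close. We then scan $x$ and edit a few tokens whenever a likelihood ratio exceeds $e^2$.

**Step 1: blocks.** Set $a_0=0$. Given $a_i<T$, let $a_{i+1}$ be the first $t>a_i$ such that $t=T$, or $t=a_i+L$, or
$$\min_{h\in\mathcal H_{a_i}}\big\|P_h^{(a_i,t]}-Q_h^{(a_i,t]}\big\|_{\rm TV}>\tfrac14.\tag{12}$$
These endpoints are deterministic. Suppose that $n_1$ blocks satisfy (12).

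The affinity $\sum_a\sqrt{\nu_a\nu'_a}$ of two distributions is at most $(1-\|\nu-\nu'\|_{\rm TV}^2)^{1/2}$. So each of these $n_1$ blocks has conditional affinity at most $\sqrt{15/16}$ from every history, and every other block has conditional affinity at most one. Summing out the blocks from last to first gives $e^{-D/2}\le(15/16)^{n_1/2}$. Hence $n_1\le16D$. At most $T/L$ blocks have length $L$, so there are at most $m$ blocks in total.

**Step 2: closeness from arbitrary histories.** Let $a_i\le k<a_{i+1}$ and $I=(k+\tau,a_{i+1}-1]$. We claim that
$$\|P_h^I-Q_{h'}^I\|_{\rm TV}\le\tfrac34\qquad\text{for all }h,h'\in\mathcal H_k.\tag{13}$$
We may assume that $I$ is nonempty. Then (12) fails at $t=a_{i+1}-1$, so some $g\in\mathcal H_{a_i}$ satisfies $\|P_g^I-Q_g^I\|_{\rm TV}\le1/4$.

The law $P_g^I$ is a mixture of laws $P_{h''}^I$ with $h''\in\mathcal H_k$. Since $I\subset(k+\tau,k+L]$, each of these is within $1/4$ of $P_h^I$, and so is their mixture. In the same way, $Q_g^I$ is within $1/4$ of $Q_{h'}^I$. This proves (13).

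**Step 3: the first round.** Let $E$ be the event that $P(x_{0:t})>e^2Q(x_{0:t})$ for some $t$. Outside $E$, set $y=x$ and $J=0$, which satisfies (10).

On $E$, let $k$ be the first such time. Copy $x_{0:k-1}$ into $y$, and let $y_k$ be a most likely token under $q(\cdot\mid y_{0:k-1})$. Then
$$P(x_{0:k})\le P(x_{0:k-1})\le e^2Q(y_{0:k-1})\le e^2d\,Q(y_{0:k}).\tag{14}$$

Partitioning $E$ by the first crossing gives $Q(E)\le e^{-2}P(E)$, where probabilities include the prompt. By data processing for the Hellinger distance,
$$(1-e^{-1})^2P(E)\le\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2\le2(1-e^{-D/2})\le D.$$
Hence $P(E)\le\min\{1,3D\}$.

**Step 4: later rounds.** Suppose a round has ended at a stopping time $k<T$, and that $h'=y_{0:k}$ is a function of $h=x_{0:k}$. Let $a$ be the first block endpoint larger than $k$. Let $k'$ be the first $t\in(k+\tau,a-1]$ such that
$$P_h^{(k+\tau,t]}\big(x_{(k+\tau,t]}\big)>e^2\,Q_{h'}^{(k+\tau,t]}\big(x_{(k+\tau,t]}\big).\tag{15}$$
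If there is none, set $k'=a$ and call the round *successful*.

Put $I'=(k+\tau,k'-1]$ and $y_{I'}=x_{I'}$. At most $\tau+1$ positions of $(k,k']$ remain. Fill them so as to maximize the probability of $y_{(k,k']}$ under $Q_{h'}$. There are at most $d^{\tau+1}$ fillings, and their probabilities sum to $Q_{h'}^{I'}(x_{I'})$. Therefore
$$P_h^{(k,k']}\big(x_{(k,k']}\big)\le P_h^{I'}(x_{I'})\le e^2Q_{h'}^{I'}(x_{I'})\le e^2d^{\tau+1}Q_{h'}^{(k,k']}\big(y_{(k,k']}\big).\tag{16}$$
The middle inequality holds by the choice of $k'$, and trivially if $I'$ is empty.

Again $k'>k$ is a stopping time and $y_{0:k'}$ is a function of $x_{0:k'}$. Continue until time $T$, and let $J$ count all rounds, including the first. Each round changes at most $\tau+1$ tokens. Multiplying (14) and (16) over the rounds proves (10).

**Step 5: the number of rounds.** Condition on $x_{0:k}$ at the start of a later round, and let $I=(k+\tau,a-1]$. The round fails exactly when $x_I$ lies in the set $F$ of strings that have a prefix satisfying (15). Partitioning by the shortest such prefix gives $Q_{h'}^I(F)\le e^{-2}P_h^I(F)$. By (13),
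$$P_h^I(F)\le\frac{3/4}{1-e^{-2}}<\frac78.$$
So each later round succeeds with conditional probability at least $1/8$.

Let $S_j$ count the successes among the first $j$ later rounds, where rounds after termination count as successes. Then $\mathbb E[2^{-S_j}\mid E]\le(15/16)^j$. If $J>j$, all these $j$ rounds took place. The successful ones ended at distinct block endpoints, so $S_j\le m$. Markov's inequality gives
$$\mathbb P(J>j\mid E)\le2^m(15/16)^j\le2^me^{-j/16}.$$
With Step 3, this proves (11). □

## G.2 Proof of Proposition F.1

We may assume that $D<\infty$. By Lemma E.4(i), the bound $P_\theta(y)\ge e^{-\Lambda}Q(y)$, and (10),
$$\ell\le\Lambda+2+J\big(2+(\tau+1)(\kappa+\log d)\big)\le\Lambda+2+6\rho J.\tag{17}$$
The last step uses $(\tau+1)(\kappa+\log d)\le2\sqrt2\rho$ and $\rho\ge\log2$. Summing (11) gives
$$\mathbb EJ\le cm\min\{1,3D\}\le c(D+T/L).$$
This proves (i).

In (ii) we have $\Lambda=0$. Lemma E.2 with $s=2$ and (17) give $\mathbb E\ell\le4D+6\rho\,\mathbb EJ$, which is the first claim.

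For the second, let $j=\lceil16(m+\log(e+\rho))\rceil$. By (11) and (17),
$$\mathbb E(\ell-2-6\rho j)_+\le6\rho\sum_{i\ge j}\mathbb P(J>i)\le c\rho D\,2^me^{-j/16}\le cD.$$
Finally, $2+6\rho j\le c_1\rho(D+T/L+\log(e+\rho))$ for a suitable $c_1$. □

## G.3 Proof of Proposition F.2

By Lemma E.4, $G$ is $2\kappa$-Lipschitz for the Hamming distance. Also $|G|\le bT$. Let $h,h'\in\mathcal H_k$ differ only in coordinate $k$.

Under mixing, the continuations can be coupled to agree after position $k+\tau'$, except with probability $\eta$. Thus
$$\big|\mathbb E[G\mid h]-\mathbb E[G\mid h']\big|\le2\kappa(\tau'+1)+2bT\eta\le6\bar\rho.$$
Under rephrasability, the left side is at most $2\kappa(r+1)\le6\bar\rho$ for $k\ge1$. The case $k=0$ does not arise there, because the prompt is fixed.

So each of the $T+1$ increments of the Doob martingale of $G$ lies, conditionally on the past, in an interval of length $6\bar\rho$. Hoeffding's lemma gives the variance proxy $9\bar\rho^2(T+1)\le\sigma^2$. □

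# H Lower bounds

In each construction, the error is at least a fixed cost times the number of wrongly estimated coordinates. We use one elementary fact: a random variable in $[0,n]$ with mean at least $n/8$ is at least $n/16$ with probability at least $1/15$.

## H.1 Proof of Theorem 3.9(i)

**The class.** Take $\mathcal D=\{0,+,-\}$ and $\Theta=\{+,-\}^C$, and let $e_0,e_+,e_-$ be the coordinate vectors. The sequence consists of $C$ independent blocks of length $\tau$, followed by independent uniform tokens. The first token of block $j$ has logits $\log(4N)e_0$. Each later token of the block has logits $Be_0$ if its predecessor is $0$, and $Be_{\theta_j}$ otherwise.

A token affects only the next logit vector, so $K=\sqrt2B$. Independence of the blocks makes every model $(\tau,\infty,0)$-mixing. Also $\rho\le4B\tau$.

The first token of a block is nonzero with probability $1/(2N+1)$. Each later token differs from its most likely value with probability at most $2e^{-B}\le1/(4N\tau)$.

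**Wrong coordinates.** By a union bound, block $j$ is identically zero in all $N$ sequences with probability at least $1/4$. The likelihood of such a sample does not depend on $\theta_j$. Under the uniform prior, every estimator therefore gets $\theta_j$ wrong with probability at least $1/8$. Hence, for some ground truth, at least $C/16$ coordinates are wrong with probability at least $1/15$.

**Their cost.** In a fresh sequence, the first $\tau-1$ tokens of block $j$ are all nonzero with probability at least $\frac1{3N}\cdot\frac34$. If coordinate $j$ is wrong, the prediction after each of them has conditional divergence $B(e^B-1)/(e^B+2)\ge B/2$. By the chain rule, each wrong coordinate adds at least $B\tau/(16NT)\ge\rho/(64NT)$ to $\mathcal L_{\rm out}$. □

## H.2 Proofs of Theorems 3.9(ii) and C.1(ii)

**A common construction.** Take $\mathcal D=\{\pm1\}$, and say that a token has *field* $v$ if its logits are $(v,-v)$. Set
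$$k=\lceil\log_2(2N)\rceil,\qquad s=\max\{1,\lfloor C/N\rfloor\},\qquad C'=s\min\{C,N\}\in[C/2,C].$$
Let $n$ be the largest odd integer at most $T/(3sk)$, and let $m=\lfloor\sqrt n/(2k)\rfloor$. For $c_0$ large enough, $m\ge1$ and $m\ge c\sqrt{T/s}\,k^{-3/2}$. Consequently,
$$\frac{C'm}{NT}\ge c\,\omega(C,N,T).\tag{18}$$

The sequence starts with $s$ segments. Each consists of $k$ groups of $n$ fair bits, followed by $m$ *outputs*. The segments occupy at most $2T/3$ positions, and the remaining tokens are fair bits.

Within a segment, let $W_1,\dots,W_k$ be the group sums, which are odd. Define the *address* and the *gate* by
$$A=(\operatorname{sign}W_i)_{i\le k},\qquad g=\min\Big\{1,\ \frac{\min_i|W_i|}m\Big\}.$$
Declare $\min\{C,N\}$ addresses active in each segment. The $C'$ active pairs (segment, address) index the coordinates of $\theta\in\{-1,0,1\}^{C'}$. The outputs of a segment have field $\theta_jg$ if its address selects the active pair $j$, and field $0$ otherwise.

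**Stability and rephrasability.** Flipping a bit in a group changes the field of that segment's outputs by at most $2/m$. This is clear if the address stays the same. If it changes, then $g=1/m$ both before and after the flip. No other token affects any logit. So Assumption 3.1 holds with $B=1$ and $K=2\sqrt2\le3$.

Tokens with fields $v$ and $v'$ are within $|v-v'|/2$ in total variation. Couple the later fair bits identically and the outputs maximally. This shows that every model is $1$-rephrasable.

**The cost of a wrong coordinate.** The address is uniform on $2^k\in[2N,4N)$ values and is independent of $g$. Each value of $W_i$ has probability at most $1/\sqrt n$, and at most $m$ odd integers lie in $(-m,m)$. Hence $\mathbb P(g<1)\le km/\sqrt n\le1/2$.

A given active pair is thus selected with $g=1$ with probability at least $1/(8N)$. Distinct fields in $\{-1,0,1\}$ give token laws at KL divergence at least $c$. By the chain rule, each wrong coordinate adds at least $cm/(NT)$ to $\mathcal L_{\rm out}$.

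Call a coordinate *unseen* if no training sequence selects it. This happens with probability at least $1-N2^{-k}\ge1/2$.

**Proof of Theorem C.1(ii).** Take $\Theta=\{\pm1\}^{C'}$ with the uniform prior. The likelihood does not depend on unseen coordinates, so every estimator has at least $C'/4$ wrong coordinates on average. The elementary fact above and (18) complete the proof.

**Proof of Theorem 3.9(ii).** Take $\Theta=\{-1,0,1\}^{C'}$, and give the last token of the sequence the field
$$v(\theta)=\frac1{NC'}\sum_j\theta_j.$$
This field does not depend on the history, so stability is unchanged. The parameter $\theta=0$ generates i.i.d. fair bits and is the ground truth.

Let $S$ be the sum of the last tokens of the $N$ training sequences. It is independent of the addresses and nonzero with probability at least $1/2$. These tokens contribute $vS-N\log(2\cosh v)$ to the log-likelihood. If $S\ne0$, this function is strictly monotone on $[-1/N,1/N]$, because $|N\tanh v|<1$ there.

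An unseen coordinate enters the likelihood only through $v(\theta)$. So when $S\ne0$, every exact minimizer sets every unseen coordinate to $\operatorname{sign}S$, which is wrong. The number of unseen coordinates multiplied by $\mathbf 1_{S\ne0}$ has mean at least $C'/4$. The elementary fact and (18) again complete the proof. □
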